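# The strength of generalized roof duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized roof duality bounds a pseudo-boolean function of $n$ variables by the minimum of a symmetric submodular function of $2n$ variables. For quadratic functions, the best relaxation is built term by term. Kahl and Strandmark conjectured that cubic relaxations are likewise best for cubic functions, and left open the construction of good relaxations in higher degree.

We measure a bound by its *gap*, the distance from the mean of the function. For a random $\pm1$ form of any fixed degree $m\ge3$ with $M\ge n$ terms in expectation, we prove that the optimal gap is $\Theta(\min\{M,n\sqrt M\})$ with high probability. This holds for both submodular and bisubmodular relaxations, and the order is attained in closed form. Relaxations assembled from terms with boundedly many variables lose a factor $\Theta(n^{m/2-1})$ in the worst case. In particular, the conjecture fails by a factor $\Theta(\sqrt n)$. No other fixed degree repairs it: for some cubic functions, all relaxations of degree up to $n^{1/100}$ lose a polynomial factor. Finally, we give a polynomial-time construction which is valid for every cubic function, and whose gap is within a factor $O(\log^{1/4}n)$ of optimal for almost all cubic forms with coefficients $\pm1$.

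*Keywords:* Roof duality, Higher-order, Submodular relaxation, Persistency

## 1. Introduction

Let $\mathbf B=\{0,1\}$. We study lower bounds on the minimum of a function $f:\mathbf B^n\to\mathbf R$, which we write in the signs $\sigma_i=2x_i-1$ as

$$f(x)=F(\sigma)=\sum_S a_S\,\sigma^S,\qquad \sigma^S=\prod_{i\in S}\sigma_i. \tag{1}$$

If all terms have $|S|=m$, we call $F$ a *form* of degree $m$. A *submodular relaxation* of $f$ is a function $g:\mathbf B^{2n}\to\mathbf R$ such that, with $\bar x=\mathbf 1-x$,

$$\text{(A) } g(x,\bar x)=f(x),\qquad \text{(B) } g\text{ is submodular},\qquad \text{(C) } g(x,y)=g(\bar y,\bar x).$$

The minimum of $g$ is a lower bound on $f$. Moreover, the coordinates in which a minimizer of $g$ has $x_i\ne y_i$ agree with a minimizer of $f$. This property is called *persistency*. The optimal generalized roof dual is the largest bound obtainable in this way [12,13].

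For quadratic $f$, the optimum is the classical roof dual. In higher degree, existing methods optimize over restricted families, usually sums of terms with a few variables each. The question we address is how much these restrictions give away. Kahl and Strandmark [12, Section 9] conjectured that for cubic $f$ nothing is lost by taking $g$ cubic.

We compare relaxations by the gap $a_\emptyset-\min g$, which is unchanged when a constant is added to $f$. For fixed $m\ge3$, our contributions are the following.

(i) We determine the optimal gap of a random form of degree $m$, up to a constant factor, at every density with at least $n$ terms in expectation (Theorem 5). Local relaxations have the optimal order up to about $n^2$ terms, and fall behind after that.

(ii) We show that the worst-case loss of local relaxations is $\Theta(n^{m/2-1})$ (Theorem 6). On some functions they label no variable, while a closed-form relaxation labels all of them (Corollary 7).

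(iii) We construct cubic functions for which every nearly optimal relaxation has degree $n^{\Omega(1)}$ (Theorem 8).

(iv) We give polynomial-time constructions that are valid on every input. On almost all $\pm1$ forms, they improve on every local relaxation by a factor $\Omega(n^{(m-2)/4})$. For $m=3$ they come within a factor $O(\log^{1/4}n)$ of the optimal gap on these forms (Theorems 10 and 11).

### 1.1. Related work

Roof duality is due to Hammer, Hansen and Simeone [9], and Lu and Williams [14] extended it to polynomials. Kolmogorov [13] introduced submodular and bisubmodular relaxations. He proved that the roof dual is optimal among them in the quadratic case, and separated the two classes by a function of four variables. Inequality (5) below is the mechanism of his optimality proof. Kahl and Strandmark [12] showed how to optimize over all cubic relaxations and over certain cones of quartic ones. Shekhovtsov [16] compared the persistency given by sums of bisubmodular terms with that given by linear programming. Deza and Hall [7] certify submodularity of polynomials of fixed degree by sums of squares.

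Adding a concave function of a cardinality is a familiar way to enforce submodularity; see, for example, [11]. A penalty of this kind is used in [12] to argue that relaxations exist, and Bhaskar and Kumar [3] show that any function on an antichain has a submodular extension. What we add is a gradual damping of $f$ away from the points $(x,\bar x)$, which reduces the penalty to the optimal order on dense random forms. The spectral estimate in the appendix is the one used to refute random constraint satisfaction problems [1,2].

### 1.2. A brief example

The conjecture already fails for $F=\sigma_1\sigma_2\sigma_3$. Let $x_1,x_2,x_3$ indicate the edges of a star in $K_4$, and let $y_i$ indicate the edge disjoint from that of $x_i$. For the selected edge set $E$, put

$$g(x,y)=2\operatorname{rank}(E)-|E|-2,$$

using the rank function of the graphic matroid (compare the enveloping matroids of [8]). This function is submodular and at least $-2$. When $y=\bar x$, the set $E$ is a star if $F=1$ and a triangle if $F=-1$, so (A) holds. Averaging with $g(\bar y,\bar x)$ ensures (C), and the bound is at least $-2$.

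By the criterion of Billionnet and Minoux [4], a cubic submodular function of variables $z_1,z_2,\dots$ is an affine function plus a nonnegative combination of terms

$$-z_az_b,\qquad -z_az_bz_c,\qquad -\bar z_a\bar z_b\bar z_c. \tag{2}$$

Let $\mu(e)=\mathbb E[(1-3\sigma_1\sigma_2\sigma_3)\,e(x,\bar x)]$ for uniform $x$. Affine functions satisfy $\mu(e)=\frac12(e(\mathbf 0,\mathbf 0)+e(\mathbf 1,\mathbf 1))$. For each term in (2), the right-hand side is $-\frac12$ and $\mu(e)\ge-\frac12$. Every cubic relaxation therefore has $g(\mathbf 0,\mathbf 0)\le\mu(g)=-3$.

### 1.3. Outline

Section 2 fixes notation and bounds the gap from below. Section 3 contains the closed-form construction, and Section 4 the main result. Relaxations of bounded degree are treated in Section 5 and polynomial-time constructions in Section 6. We end with a discussion of what remains open.

## 2. Relaxations and their gaps

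### 2.1. Problem formulation

*Notation.* We use the coordinates

$$u_i=x_i-y_i,\qquad t_i=1-x_i-y_i.$$

Thus $\partial_{x_i}=\partial_{u_i}-\partial_{t_i}$ and $\partial_{y_i}=-\partial_{u_i}-\partial_{t_i}$. At $(x,\bar x)$ we have $u=\sigma$ and $t=0$. Condition (C) says that $g$ is unchanged by $t\mapsto-t$.

We regard $F$ as a multilinear polynomial on $[-1,1]^n$, with supremum norm $\|F\|_\infty$. For matrices, $\|\cdot\|$ is the spectral norm. Implied constants, and the letter $C$, depend only on the degree $m$ and on the order $k$ defined below. "With high probability" means with probability tending to one as $n\to\infty$.

*Bisubmodular relaxations.* The points of $\mathbf B^{2n}$ with no pair $(x_i,y_i)=(1,1)$ correspond to the vectors $u\in\{-1,0,1\}^n$. The value $u_i=0$ means that variable $i$ is unlabeled. Let $u\sqcap v$ keep the coordinates where $u$ and $v$ agree and vanish elsewhere, and let $u\sqcup v=\operatorname{sign}(u+v)$. A *bisubmodular relaxation* of $f$ is a function $h$ on $\{-1,0,1\}^n$ that equals $F$ on $\{\pm1\}^n$ and satisfies

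$$h(u)+h(v)\ge h(u\sqcap v)+h(u\sqcup v).$$

Every submodular relaxation restricts to a bisubmodular one with the same minimum [12, Section 2.1].

**Definition 1.** The *gap* of a relaxation $h$ is $\gamma(h)=a_\emptyset-\min h$. It has *order* $k$ if it is a sum of bisubmodular functions, each depending on at most $k$ coordinates. It has *degree* at most $D$ if it is given by a polynomial of degree at most $D$ in $(x,y)$. The infima of the gap over submodular, bisubmodular and order $k$ relaxations of $f$ are denoted by $\gamma_{\rm sub}(f)$, $\gamma_{\rm bi}(f)$ and $\gamma_k(f)$.

Clearly $\gamma_{\rm bi}\le\gamma_{\rm sub}$. By a *local* relaxation we mean one of bounded order. Symmetrizing the terms in (2) shows that every cubic submodular relaxation has order 3. The quartic families of [12] have order 4.

*The termwise relaxation.* If $f$ has degree at most $m$, where $m\ge2$, put

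$$g_{\rm term}=\sum_S\Big(a_Su^S-|a_S|\sum_{\{i,j\}\subseteq S}t_it_j\Big).$$

Each summand is symmetric and has nonpositive mixed partial derivatives on $[0,1]^{2n}$. Hence $g_{\rm term}$ is a submodular relaxation of order $m$ and degree at most $m$, and

$$\gamma(g_{\rm term})\le m^2\sum_{S\neq\emptyset}|a_S|. \tag{3}$$

### 2.2. Lower bounds on the gap

Say that $v$ *extends* $u$ if $v_j=u_j$ whenever $u_j\ne0$. If $v$ extends $u$, $v_i=0$ and $s=\pm1$, then bisubmodularity gives

$$h(u+se_i)-h(u)\ge h(v+se_i)-h(v),\qquad h(v+e_i)+h(v-e_i)\ge2h(v). \tag{4}$$

Take $v$ with no zero coordinate other than $i$, and combine the two inequalities. For $u_i=0$ we obtain

$$h(u+se_i)-h(u)\ge s\,\partial_iF(\sigma) \tag{5}$$

for every $\sigma\in\{\pm1\}^n$ extending $u$. By multilinearity, (5) also holds for every $\sigma\in[-1,1]^n$ extending $u$.

Write $\operatorname{osc}_\theta(q)$ for the maximum minus the minimum of $q$ on $[-\theta,\theta]^n$.

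**Lemma 2.** *Every function $f$ satisfies*

$$\gamma_{\rm bi}(f)\ge\frac12\sum_i\int_0^1\operatorname{osc}_\theta(\partial_iF)\,d\theta .$$

*For a form of degree $m$, the right-hand side equals $\frac1{2m}\sum_i\operatorname{osc}_1(\partial_iF)$.*

**Proof.** Choose $\sigma\in\{\pm1\}^n$ and $T\in[0,1]^n$ uniformly and independently. Move from $0$ to $\sigma$ by assigning the coordinates in decreasing order of $T_j$. The expected total increment of $h$ is $a_\emptyset-h(0)\le\gamma(h)$.

Condition on $T_i=\theta$ and $\sigma_i=s$. Choose $v\in\{\pm1\}^n$ so that $\theta v$ maximizes $s\,\partial_iF$ on $[-\theta,\theta]^n$. When $i$ is assigned, each other coordinate is still zero with probability $\theta$, independently. Fill these coordinates with the entries of $v$ and apply (5). The coordinates $j\neq i$ of the resulting vector are independent with means $\theta v_j$. The expected increment at $i$ is therefore at least $s\,\partial_iF(\theta v)$. Average over $s$ and $\theta$, and sum over $i$.

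For a form, $\operatorname{osc}_\theta(\partial_iF)=\theta^{m-1}\operatorname{osc}_1(\partial_iF)$. □

For a quadratic form, the lemma gives $\sum_{i<j}|a_{ij}|$, which is exactly the gap of the classical roof dual.

**Lemma 3.** *Let $k\ge m\ge2$ and let $h$ be a relaxation of order $k$. For $u\in\{-1,0,1\}^n$ with support $U$,*

$$h(u)-h(0)\ge F(u)-F(0)+\binom km^{-1}\sum_{|S|=m,\ S\cap U\ne\emptyset}|a_S|. \tag{6}$$

*In particular, $\gamma_k(f)\ge\binom km^{-1}\sum_{|S|=m}|a_S|$.*

**Proof.** First consider an arbitrary bisubmodular relaxation, and a set $S$ with $|S|=m$ and $i\in S\cap U$. Move from $0$ to $u$ one coordinate at a time, starting with $i$. Average (5) against the probability density $1+\operatorname{sign}(u_ia_S)\sigma^{S\setminus\{i\}}$. This shows that the first increment of $h$ is at least $u_ia_{\{i\}}+|a_S|$. Each later increment of $h$ is at least that of $F$, by (5) at the current point. Thus

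$$h(u)-h(0)\ge F(u)-F(0)+|a_S|.$$

Each summand of an order $k$ relaxation is a relaxation of its own restriction to $\{\pm1\}^n$, which has at most $\binom km$ coefficients of degree $m$. Apply the last inequality to each summand, choosing $S$ with the largest $|a_S|$ among the sets that meet $U$. Summing and using the triangle inequality gives (6). The final claim follows by averaging over $u\in\{\pm1\}^n$. □

## 3. Closed-form relaxations

Condition (A) only concerns points with $t=0$. We can therefore switch $f$ off outside a thin layer around the hyperplane $\sum_i t_i=0$, and pay for submodularity only inside that layer.

Let $G$ be a polynomial in $(x,y)$ satisfying (A) and (C). The basic choice is $G=F(u)$. Give both $x_i$ and $y_i$ a weight $w_i>0$. Suppose that $N_0,N_1,N_2>0$ satisfy

$$|G|\le N_0,\qquad|\partial_zG|\le N_1w_z,\qquad\partial_z\partial_{z'}G\le N_2w_zw_{z'} \tag{7}$$

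on $[0,1]^{2n}$, for all distinct variables $z,z'$. The last condition is one-sided. Choose $\rho$ between $\sqrt{N_0/N_2}$ and $2\sqrt{N_0/N_2}$, and set

$$\Lambda=\rho N_2+4N_1+8N_0/\rho\ \le\ 4N_1+10\sqrt{N_0N_2}. \tag{8}$$

Finally, let $\tau=\sum_iw_it_i$ and

$$\chi(\tau)=\max\{0,1-\tau^2/\rho^2\}^2,\qquad
\psi(\tau)=\begin{cases}\Lambda\tau^2/(2\rho)&\text{if }|\tau|\le\rho,\\ \Lambda(|\tau|-\rho/2)&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Under (7), the function*

$$g=\chi(\tau)\,G-\psi(\tau) \tag{9}$$

*is a submodular relaxation of $f$, and $\gamma(g)\le2N_0+\Lambda\sum_iw_i$. Flipping a variable $z$ changes $g$ by at most $2\Lambda w_z$.*

**Proof.** Conditions (A) and (C) hold because $\chi$ and $\psi$ are even, with $\chi(0)=1$ and $\psi(0)=0$.

The gradient of $g$ is Lipschitz on $[0,1]^{2n}$. Off the hyperplanes $\tau=\pm\rho$,

$$\partial_z\partial_{z'}g=\chi\,\partial_z\partial_{z'}G-\chi'\,(w_z\partial_{z'}G+w_{z'}\partial_zG)+w_zw_{z'}(\chi''G-\psi'').$$

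This vanishes when $|\tau|>\rho$. When $|\tau|<\rho$, we have $0\le\chi\le1$, $|\chi'|\le2/\rho$ and $|\chi''|\le8/\rho^2$. The expression is then at most

$$w_zw_{z'}\big(N_2+4N_1/\rho+8N_0/\rho^2-\Lambda/\rho\big)=0.$$

Integrating over each two-dimensional face of the cube proves (B).

The bound on the gap follows from $|a_\emptyset|\le N_0$ and $\psi\le\Lambda|\tau|$. Lastly, $|\partial_zg|\le(N_1+2N_0/\rho+\Lambda)w_z\le2\Lambda w_z$. □

Unless stated otherwise, all weights are 1. For $G=F(u)$, it then suffices that $N_0$, $N_1$ and $N_2$ bound $\|F\|_\infty$, all $\|\partial_iF\|_\infty$ and all $\|\partial_i\partial_jF\|_\infty$, respectively. These norms benefit from cancellation between the terms of $F$. By Lemma 3, a local relaxation must pay for every term.

## 4. Generalized roof duality in every degree

### 4.1. Main result

In the *random form* of degree $m$ and density $p$, the coefficients $a_S$ with $|S|=m$ are independent. Each is $1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise. The expected number of terms is $M=p\binom nm$.

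**Theorem 5.** *Fix $k\ge m\ge3$, and let $f$ be the random form of degree $m$ with $M\ge n$. With high probability,*

$$\gamma_{\rm bi}(f),\ \gamma_{\rm sub}(f)=\Theta\big(\min\{M,\,n\sqrt M\}\big),\qquad\gamma_k(f)=\Theta(M).$$

*The optimal order is attained by $g_{\rm term}$ if $M\le n^2$, and by (9) if $M\ge n^2$.*

**Proof.** With high probability the number of terms lies between $M/2$ and $2M$. Then (3) and Lemma 3 give $\gamma_k=\Theta(M)$ and $\gamma_{\rm sub}=O(M)$.

*Upper bound for $M\ge n^2$.* By Chernoff's inequality, with high probability every variable occurs in $\Theta(M/n)$ terms, and every pair occurs in $O(M/n^2+\log n)$ terms. Condition on such a set of terms.

By Hoeffding's inequality, a sum of $T$ independent signs exceeds $2\sqrt{nT}$ in absolute value with probability at most $2e^{-2n}$. Take a union bound over the $2^n$ sign vectors and over $F$ and its first and second derivatives. With high probability, each of these polynomials has norm at most $\min\{T,2\sqrt{nT}\}$, where $T$ is its number of terms. We may therefore take

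$$N_0=C\sqrt{nM},\qquad N_1=C\sqrt M,\qquad N_2=C\sqrt{M/n}. \tag{10}$$

For $N_2$, use the bound $2\sqrt{nT}$ if $M/n^2\ge\log n$, and the bound $T=O(\log n)$ otherwise. Now $\Lambda=O(\sqrt M)$ by (8), and Theorem 4 gives a gap of $O(n\sqrt M)$.

*Lower bound.* Let $Z=\sum_i\max_\sigma\partial_iF(\sigma)$. Since each $\partial_iF$ has mean zero, Lemma 2 gives $\gamma_{\rm bi}\ge Z/(2m)$.

Fix $i$ and split the other indices into nearly equal sets $A$ and $B$. The maximum of $\partial_iF$ is convex in the coefficients. By Jensen's inequality, its expectation does not increase if we delete all terms except those with exactly one index in $A$. Set the variables in $B$ to 1 and optimize over those in $A$. This gives

$$\mathbb E\max_\sigma\partial_iF\ge\sum_{j\in A}\mathbb E|X_j|,\qquad X_j=\sum_{J\subseteq B,\ |J|=m-2}a_{\{i,j\}\cup J}.$$

Here $\mathbb EX_j^2=\delta$ with $\delta=\Theta(M/n^2)$, and $\mathbb EX_j^4\le\delta+3\delta^2$. Hölder's inequality yields

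$$\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\ge\frac12\min\{\delta,\sqrt\delta\}.$$

Hence $\mathbb EZ=\Omega(\min\{M,n\sqrt M\})$.

Changing one coefficient by $\varepsilon$ changes $Z$ by at most $m|\varepsilon|$. By the Efron–Stein inequality, $\operatorname{Var}Z\le m^2M=o((\mathbb EZ)^2)$. Chebyshev's inequality completes the proof. □

### 4.2. The worst case

At density $p=1$, local relaxations lose a factor of order $n^{m/2-1}$. No polynomial of degree $m$ makes them lose more.

**Theorem 6.** *Fix $k\ge m\ge3$. For every $f$ of degree at most $m$,*

(i) *$\gamma(g_{\rm term})=O(n^{m/2-1})\,\gamma_{\rm bi}(f)$;*

(ii) *applying (9) with suitable weights to the nonlinear part of $f$ gives a relaxation of $f$ with gap $O(\sqrt n)\,\gamma_{\rm bi}(f)$.*

*The supremum of $\gamma_k(f)/\gamma_{\rm sub}(f)$ over nonconstant $f$ of degree at most $m$ is $\Theta(n^{m/2-1})$. For cubic $f$, the worst-case ratio between the gap of the best cubic submodular relaxation and $\gamma_{\rm sub}(f)$ is $\Theta(\sqrt n)$.*

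**Proof.** Let $F^\circ$ be $F$ without its affine part, and put $L_i=\|\partial_iF^\circ\|_\infty$ and $I=\sum_iL_i$. For a sign vector $\sigma$, the polynomial $s\mapsto\partial_iF^\circ(s\sigma)$ has degree less than $m$ and vanishes at 0. It is bounded by $\operatorname{osc}_{1/2}(\partial_iF)$ on $[-\frac12,\frac12]$, and hence, by interpolation, by a constant multiple of this at $s=1$. Integrating over $\theta\ge\frac12$ in Lemma 2 gives $I=O(\gamma_{\rm bi})$.

Integration along rays gives $\|F^\circ\|_\infty\le I$. Evaluating $F$ at a minimizer of its affine part then shows that

$$\sum_i|a_{\{i\}}|\le\gamma_{\rm bi}+I=O(\gamma_{\rm bi}). \tag{11}$$

(i) We use the Bohnenblust–Hille inequality for the cube [5,6]. It says that the coefficients of a multilinear polynomial $q$ of degree at most $d$ have $\ell_{2d/(d+1)}$ norm at most $C_d\|q\|_\infty$. By Hölder's inequality, their $\ell_1$ norm is $O(n^{(d-1)/2})\|q\|_\infty$. Apply this to each $\partial_iF^\circ$ with $d=m-1$. We get $\sum_{|S|\ge2}|a_S|=O(n^{m/2-1}I)$, and (i) follows from (3) and (11).

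(ii) We may assume $I>0$. Put $w_i=L_i+I/n$. By multilinearity,

$$|\partial_i\partial_jF^\circ|\le L_i\le(n/I)\,w_iw_j.$$

So (7) holds for $F^\circ(u)$ with $N_0=I$, $N_1=1$ and $N_2=n/I$. Since $\sum_iw_i=2I$, Theorem 4 gives a gap of $O(\sqrt n\,I)$. Add the affine part of $F(u)$ and use (11).

The last two assertions follow from (i) and Theorem 5 with $p=1$. For the cubic case, recall that $g_{\rm term}$ is cubic and that all cubic submodular relaxations have order 3. □

### 4.3. Persistency

**Corollary 7.** *Fix $k\ge m\ge3$ and let $F$ be the random form with $M/n^2\to\infty$. There is a constant $K$ such that, with high probability, the following holds for every function $F+\sum_ib_i\sigma_i$ with all $|b_i|=K\sqrt M$. Some submodular relaxation labels all $n$ variables, whereas every relaxation of order $k$ has $u=0$ as its only minimizer.*

**Proof.** Let $g$ be the relaxation (9) of $F$ given by (10), and choose $K$ with $K\sqrt M>2\Lambda$. In $g+\sum_ib_i(x_i-y_i)$, the linear term decides the sign of every flip. The minimizer is therefore unique and has $y=\bar x$.

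Now let $h$ have order $k$, and let $u$ have support $U\ne\emptyset$. By (10), the perturbed polynomial changes by $O(|U|\sqrt M)$ between $0$ and $u$. Every variable occurs in $\Omega(M/n)$ terms, so the last sum in (6) is $\Omega(|U|M/n)$. Since $\sqrt M=o(M/n)$, we get $h(u)>h(0)$. □

On these functions, the iterative procedure of [12] with local relaxations stops after one round without fixing a variable.

## 5. Relaxations of bounded degree

One might hope to save the conjecture by allowing some larger fixed degree and a constant loss. This is also impossible.

**Theorem 8.** *Let $d\ge8$ be a power of 8 and $n=3d$. There is a cubic form with $\gamma_{\rm sub}=O(n^{5/2})$ for which every bisubmodular relaxation $h$ of degree at most $D$ satisfies*

$$\gamma(h)=\Omega\Big(\frac{n^{8/3}}{D^8\sqrt{\log n}}\Big).$$

*The implied constants are absolute.*

For $D\le n^{1/100}$, the loss is $\Omega(n^{1/12})$. The recognizable sets of [12, Definition 8] have fixed degree. The bound $g^*_{\rm GRD}$ of [12, Definition 9] therefore loses a factor $n^{1/6-o(1)}$ on these forms, whichever recognizable set is chosen.

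### 5.1. The construction

Let $R=d^{1/3}$ and $\Gamma=\mathbf Z_R\times\mathbf Z_{R^2}$. Write $\kappa(a)$ for the first component of $a\in\Gamma$. Index the rows $U_a$ of a $d\times d$ Hadamard matrix by $\Gamma$, and for $r\in\mathbf Z_R$ put

$$\Sigma^r=\frac1{R^2}\sum_{\kappa(a)=r}U_aU_a^{T}.$$

This matrix has unit diagonal and equals $R$ times an orthogonal projection.

If the indexing is random, each off-diagonal entry is the mean of $R^2$ samples drawn without replacement from a balanced list of signs. By Hoeffding's inequality [10] and a union bound, some indexing satisfies

$$|\Sigma^r_{jl}|\le\eta:=4\sqrt{\ln d}/R\qquad\text{for all }r\text{ and all }j\ne l. \tag{12}$$

Fix such an indexing. With variables $p_a,q_b$ for $a,b\in\Gamma$ and $v_1,\dots,v_d$, and with signs $\varepsilon_{ab}$, define

$$F(p,q,v)=\sum_{a,b\in\Gamma}\varepsilon_{ab}\,p_aq_b\,\langle U_{a+b},v\rangle .$$

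For a sign vector $v$ we have $\sum_a\langle U_a,v\rangle^2=d^2$. The derivatives with respect to $p_a$ and $q_b$ are thus bounded by $d^{3/2}$. All second derivatives are bounded by $d$.

Choose the $\varepsilon_{ab}$ at random. At a fixed sign vector, $F$ has variance $d^3$ and $\partial_{v_j}F$ has variance $d^2$. By Hoeffding's inequality and a union bound over the $8^d$ sign vectors, some choice gives $\|F\|_\infty=O(d^2)$ and $\|\partial_{v_j}F\|_\infty=O(d^{3/2})$ for all $j$. Fix this choice. Theorem 4 gives $\gamma_{\rm sub}=O(d^{5/2})$.

### 5.2. The lower bound

Let $h$ be a bisubmodular relaxation of this form, with degree at most $D$ and gap $\gamma$. Using $x_i^2=x_i$, $y_i^2=y_i$ and $x_iy_i=0$, write $-h$ as a polynomial of degree at most $D$ which is affine in each pair $(x_i,y_i)$. Denote this polynomial by $H(u,t)$, with subscripts for partial derivatives. Then $H(u,0)=-F(u)$. Put $W=64D^4\gamma$.

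We use Markov's inequality in the following form. If a polynomial of degree at most $D$ is bounded by 1 on $[0,\frac14]$, then its derivative is bounded there by $8D^2$.

**Lemma 9.** *If $|u_i|\le\frac12$ and $0\le t_i\le\frac14$ for all $i$, then*

$$H_{t_it_j}\ge|H_{u_iu_j}|\quad(i\ne j),\qquad\sum_{i\ne j}H_{t_it_j}\le W.$$

**Proof.** On the region where $t_i\ge0$ and $|u_i|+t_i\le1$ for all $i$, the value $-H$ is the expectation of $h$ under a product distribution. We have $h\ge-\gamma$. Repeated use of the second inequality in (4) gives $h\le\max F$, and $\max F=-\min F\le\gamma$ because $F$ is odd. Hence $|H|\le\gamma$ on this region.

By the first inequality in (4), on the same region,

$$(s\partial_{u_i}-\partial_{t_i})(s'\partial_{u_j}-\partial_{t_j})H\ge0\qquad\text{for }s,s'=\pm1.$$

Adding the inequalities for $(s,s')$ and $(-s,-s')$ proves the first claim.

The sum in the second claim is the second derivative of $s\mapsto H(u,t+s\mathbf 1)$ at 0. This polynomial is bounded by $\gamma$ on $[0,\frac14]$. Apply Markov's inequality twice. □

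The idea is now to choose $v$ so that $H_{t_at_b}$ must be large for all pairs with $\kappa(a+b)=r$. Here $t_a$ belongs to $p_a$ and $t_b$ to $q_b$. A relaxation of low degree can barely distinguish this choice from $v=0$, so it has to pay for all $r$ at once.

**Proof of Theorem 8.** Set the $u$-coordinates of $p,q$ and the $t$-coordinates of $v$ to zero, and write $H(v,t)$ for the result. Let $Z^r$ be a centered Gaussian vector with covariance $\Sigma^r$, and let $\zeta^r=\frac12\sin Z^r$, coordinatewise.

*Step 1: comparison with $v=0$.* Fix $t$ with entries in $[0,\frac14]$ and let $\Psi(z)=H(\frac12\sin z,t)$. For an independent standard Gaussian vector $Z$, multilinearity gives $\mathbb E\Psi(Z)=H(0,t)$. The Gaussian interpolation formula [18, Section 7.2] reads

$$\mathbb E\Psi(Z^r)-\mathbb E\Psi(Z)=\frac12\int_0^1\sum_{j\ne l}\Sigma^r_{jl}\;\mathbb E\,\partial_j\partial_l\Psi\big(\sqrt s\,Z^r+\sqrt{1-s}\,Z\big)\,ds .$$

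By (12) and Lemma 9,

$$|\mathbb EH(\zeta^r,t)-H(0,t)|\le\eta W. \tag{13}$$

*Step 2: differentiation in $t$.* Let

$$\delta^r_{ab}=\mathbb EH_{t_at_b}(\zeta^r,0)-H_{t_at_b}(0,0).$$

Take a set $A$ of $p$-variables and a set $B$ of $q$-variables. Substitute $t=s\mathbf 1_A+s'\mathbf 1_B$ in (13), and apply Markov's inequality in $s$ and in $s'$. This gives

$$\Big|\sum_{a\in A,\,b\in B}\delta^r_{ab}\Big|\le64D^4\eta W.$$

The indicator of $\kappa(a+b)=r$ equals $\mathbb E[\xi_{\kappa(a)}\xi_{r-\kappa(b)}]$, where $\xi_0,\dots,\xi_{R-1}$ are independent signs. For fixed $\xi$, the product is a signed sum of indicators of four rectangles. Therefore

$$\sum_{\kappa(a+b)=r}\delta^r_{ab}\le256D^4\eta W.$$

By Lemma 9, $H_{t_at_b}(\zeta^r,0)\ge|\langle U_{a+b},\zeta^r\rangle|$ and $\sum_{a,b}H_{t_at_b}(0,0)\le W$. Summing over $r$, we obtain

$$\sum_r\ \sum_{\kappa(a+b)=r}\mathbb E|\langle U_{a+b},\zeta^r\rangle|\le(1+256D^4R\eta)W=O\big(D^8\sqrt{\log d}\big)\,\gamma. \tag{14}$$

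*Step 3: the left-hand side.* Let $\kappa(c)=r$, and put $X=\langle U_c,\zeta^r\rangle$ and $Y=\langle U_c,Z^r\rangle$. Then $Y$ is Gaussian with variance $Rd$, and Gaussian integration by parts gives $\mathbb EXY=\frac12e^{-1/2}Rd$. Since $\mathbb EX=0$ and $\|\Sigma^r\|=R$, the Gaussian Poincaré inequality gives $\mathbb EX^2\le Rd/4$. Two applications of the Cauchy–Schwarz inequality give

$$(\mathbb EXY)^2\le\mathbb E|X|\,(\mathbb EX^2)^{1/2}(\mathbb EY^4)^{1/2},$$

so $\mathbb E|X|\ge\sqrt{Rd}/10$. The left-hand side of (14) has $d^2$ terms, and is thus at least $d^{8/3}/10$. □

## 6. Polynomial-time constructions

With rational parameters, the relaxation (9) can be evaluated exactly, and hence minimized in polynomial time [15]. However, the values (10) are valid only with high probability. To obtain a valid bound on every input, we replace them by computable upper bounds.

Spectral norms can be bounded above within a factor 2, by rational numbers, in polynomial time. We also use a standard estimate [18, Section 4.4]. Suppose that $B$ has at most $N$ rows and columns, and that its entries are centered, lie in $[-1,1]$, and are independent, or independent up to symmetry. Then

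$$\Pr\big[\|B\|>C(\sqrt N+s)\big]\le4e^{-s^2}\qquad(s>0). \tag{15}$$

### 6.1. Arbitrary degree

**Theorem 10.** *Fix $m\ge3$. There is a deterministic polynomial-time algorithm that constructs and minimizes a submodular relaxation of any rational polynomial of degree at most $m$. For the random form of degree $m$ with $p=1$, its gap is $O(n^{3m/4+1/2})$ with high probability, whereas local relaxations have gap $\Omega(n^m)$.*

**Proof.** Relax the terms of degree at most 2 by $g_{\rm term}$. Relax each remaining homogeneous part by (9), with norms bounded as follows.

Given a form of degree $d$, list the indices of each monomial in increasing order. Arrange the coefficients in a matrix $B$, using the first $\lceil d/2\rceil$ indices for the row and the others for the column. The form is bounded by $n^{d/2}\|B\|$ on the cube. Applying this to the homogeneous part and to its first and second derivatives gives $N_0$, $N_1$ and $N_2$.

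For the random form, (15) with $s=\sqrt n$ shows that, with high probability,

$$N_j=O(n^{b(m-j)}),\qquad b(d)=\tfrac12(d+\lceil d/2\rceil).$$

Both $b(m-1)$ and $\frac12(b(m)+b(m-2))$ are at most $3m/4-1/2$, and $b(m)\le3m/4+1/4$. Theorem 4 gives the stated gap. The last claim is Lemma 3. □

### 6.2. Cubic case

The second derivatives of a random cubic form are typically of size $\sqrt n$, although their maxima are of size $n$. A quartic correction to $G$ absorbs the rare large values.

**Theorem 11.** *There is a deterministic polynomial-time algorithm that constructs and minimizes two submodular relaxations of any rational cubic polynomial, one of which is quartic. For the random cubic form with $p=1$, with high probability, the quartic relaxation has gap $O(n^{11/4})$ and the other has gap $O(n^{5/2}\log^{1/4}n)$.*

On these forms, Theorem 5 gives the order $n^3$ for the best cubic submodular relaxation, and $n^{5/2}$ for the best bisubmodular one.

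**Proof.** Relax the lower-order terms by $g_{\rm term}$. By scaling, we may assume that

$$F=\sum_{i<j<k}a_{ijk}u_iu_ju_k,\qquad\max|a_{ijk}|=1.$$

Extend $a$ symmetrically, with zeros where two indices coincide, and let $A_k=(a_{ijk})_{i,j}$. With $\circ$ denoting the entrywise product, put

$$\alpha=\max_k\|A_k\|\ge1,\qquad\beta=\max_{k\ne l}\|A_k\circ A_l\|.$$

Lemma 12 in the appendix provides a computable $\nu$ such that, for all $u,t\in[-1,1]^n$ and all $k$,

$$\Big|\sum_lu_l\,t^TA_lt\Big|\le\nu,\qquad\Big|\sum_{l\ne k}u_l\,t^T(A_k\circ A_l)t\Big|\le\nu. \tag{16}$$

Let $\lambda=\lceil n^{3/4}\rceil$ and define

$$Q_{ij}(u)=\sum_ka_{ijk}^2+\sum_{k\ne l}a_{ijk}a_{ijl}u_ku_l,\qquad P=\sum_{i<j}t_it_jQ_{ij}(u),\qquad G=F(u)-P/\lambda .$$

Then $G$ satisfies (A) and (C). If $\sigma$ is a vector of independent signs with mean $u$, then $Q_{ij}(u)=\mathbb E[(A_i\sigma)_j^2]$. Consequently,

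$$Q_{ij}\ge(\partial_i\partial_jF)^2,\qquad\sum_jQ_{ij}\le n\alpha^2.$$

It follows that $|P_{t_i}|\le n\alpha^2$ and $|P|\le n^2\alpha^2$. The derivative $P_{u_k}$ is the second sum in (16). Furthermore, for $i\ne k$ and $l\neq k$,

$$|P_{t_iu_k}|=2\Big|\sum_jt_ja_{ijk}\big((A_iu)_j-a_{ijk}u_k\big)\Big|\le4n\alpha,\qquad|P_{u_ku_l}|=|t^T(A_k\circ A_l)t|\le n\beta .$$

We have $\partial_{x_i}\partial_{y_i}G=(\partial_{t_i}^2-\partial_{u_i}^2)G=0$. For $z\in\{x_i,y_i\}$ and $z'\in\{x_j,y_j\}$ with $i\ne j$,

$$\partial_z\partial_{z'}G\le|\partial_i\partial_jF|-\frac{Q_{ij}}\lambda+\frac{8n\alpha+n\beta}\lambda\le\frac\lambda4+\frac{8n\alpha+n\beta}\lambda .$$

Since $|F|\le\nu$ and $|\partial_iF|\le n\alpha$, condition (7) holds with

$$N_0=\nu+\frac{n^2\alpha^2}\lambda,\qquad N_1=n\alpha+\frac{n\alpha^2+\nu}\lambda,\qquad N_2=\frac\lambda4+\frac{8n\alpha+n\beta}\lambda .$$

The two relaxations are (9) and the quartic $G-N_2\tau^2/2$. The latter is submodular by (7), and its gap is at most $N_0+N_2n^2/2$.

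For the random form, (15) gives $\alpha,\beta=O(\sqrt n)$ and Lemma 12 gives $\nu=O(n^{9/4}\log^{1/4}n)$, with high probability. Then

$$N_0=O(n^{9/4}\log^{1/4}n),\qquad N_1=O(n^{3/2}\log^{1/4}n),\qquad N_2=O(n^{3/4}).$$

Both estimates follow, the one for (9) from (8) and Theorem 4. □

## 7. Concluding discussion

*Summary.* The optimality of term-by-term relaxations is special to degree two. In every fixed degree $m\ge3$, a single global construction improves on them by a factor of order $n^{m/2-1}$ for almost all $\pm1$ forms. No relaxation of any polynomial of that degree improves on them by more. Already for cubic functions, a nearly optimal relaxation may need degree polynomial in $n$.

*Limitations.* The improvement on random forms begins above $n^2$ terms, so it does not apply to sparse image models. The relaxations are minimized by general submodular minimization, and we do not know whether they have small max-flow representations. Our comparisons are within the framework of roof duality. On dense random cubic forms, the spectral bound (16) is itself numerically stronger than every bisubmodular bound. The advantage of a relaxation is that it can be added to a relaxation of any other part of the objective, and the sum still gives persistency.

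*Open problems.* For $m\ge4$ and $p=1$, Theorem 10 certifies a gap of $O(n^{3m/4+1/2})$, while the optimum has order $n^{m/2+1}$. How much of this difference can be removed in polynomial time? Also, Theorem 5 shows that $\gamma_{\rm sub}$ and $\gamma_{\rm bi}$ have the same order on random forms, and Theorem 6 bounds their ratio by $O(\sqrt n)$ in every fixed degree. We do not know whether this ratio is bounded by a constant.

## Appendix. A spectral certificate

The following argument is adapted from [1,2]. We use the notation of Section 6.2.

**Lemma 12.** *If $|a_{ijk}|\le1$, a rational number $\nu$ satisfying (16) can be computed in polynomial time. For the random cubic form with $p=1$, it is $O(n^{9/4}\log^{1/4}n)$ with high probability.*

**Proof.** Each of the $n+1$ sums in (16) is a sum over triples $(i,j,l)$ of distinct indices. Split it into three parts, according to whether $l$ is the smallest, middle or largest index. Each part has the form $\sum_lu_l\,t^TB_lt$, where the $B_l$ are symmetric with entries in $[-1,1]$.

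The entries of $B_l\otimes B_l$ are the products $(B_l)_{ij}(B_l)_{i'j'}$. Let $X_l$ be obtained by setting to zero those with $\{i,j\}=\{i',j'\}$. There are at most $2n^2$ such entries. By the Cauchy–Schwarz inequality,

$$\Big(\sum_lu_l\,t^TB_lt\Big)^2\le n\sum_l(t\otimes t)^T(B_l\otimes B_l)(t\otimes t)\le2n^4+n^3\Big\|\sum_lX_l\Big\|. \tag{17}$$

Add the resulting bounds for the three parts, and let $\nu$ be the maximum over the $n+1$ sums.

Now let the form be random. For the second sum in (16), condition on $A_k$; the triples $\{i,j,l\}$ that contribute do not contain $k$. Within one part, each triple belongs to a single $l$. The matrices $B_l$ are therefore independent, and their entries above the diagonal are independent signs or fixed zeros. In particular,

$$X_l=B_l\otimes B_l-\mathbb E(B_l\otimes B_l).$$

Let $q=2\lceil\ln n\rceil$. By (15), $(\mathbb E\|X_l\|^q)^{1/q}=O(n)$. For fixed symmetric $N\times N$ matrices $Y_l$ and independent signs $\varepsilon_l$, the matrix Khintchine inequality [17] gives

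$$\mathbb E\Big\|\sum_l\varepsilon_lY_l\Big\|^q\le N\Big(q\sum_l\|Y_l\|^2\Big)^{q/2}.$$

Together with symmetrization and Minkowski's inequality, this yields

$$\mathbb E\Big\|\sum_lX_l\Big\|^q\le n^2\big(C\sqrt q\,n^{3/2}\big)^q .$$

Thus $\|\sum_lX_l\|\le e^2C\sqrt q\,n^{3/2}$, except with probability at most $n^{-2}$. Take a union bound over the $3(n+1)$ parts and substitute in (17). □
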